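# Squared Wasserstein Training Recovers Every Mode, and $W_1$ Training Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Lui, Cao, Gazeau and Zhang (2017) compared the primal gradients of the Wasserstein losses $W_1$ and $W_2^2$, and conjectured that $W_2^2$ suffers less from mode collapse. This paper proves a form of that conjecture for infinitely wide generators, including deep ReLU networks. For every finite training set and every Lipschitz initialization, one-sample stochastic gradient descent on the unregularized $W_2^2$ loss converges almost surely to the data distribution. The step sizes are explicit and do not depend on the data. The two losses behave differently. We construct a two-point training set and a small continuous initialization from which $W_2^2$ training recovers both points, while $W_1$ training with the same step sizes collapses to a single point with probability close to one.

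## 1. Introduction

Wasserstein losses entered Generative Adversarial Networks (GANs) because they remain informative when the generated and real supports do not overlap (Arjovsky et al., 2017). An optimal coupling always assigns some generated samples to a missing mode. This does not imply that training moves them there, since the signal must first pass through the Jacobian of the generator.

Lui et al. (2017) wrote down the primal gradients of $W_1$ and $W_2^2$. The second scales with the distance from a sample to its target, and the first does not. This led them to conjecture that $W_2^2$ reduces mode collapse. They also identified what prevented a proof: the implicitly defined Jacobian might cancel the transport signal.

Later guarantees restrict the problem in various ways. Lei et al. (2020) treat one-layer generators, and Balaji et al. (2021) treat wide generators against linear discriminators. No et al. (2021) exclude spurious stationary points when the discriminator has finitely many random features. Y. Chen et al. (2019) use exact couplings to a finite training set, as we do, but assume that each round of regression makes progress. The theory of Chizat and Bach (2018) needs a loss that is convex in the network's output function, which Wasserstein losses are not. Yang (2022, Section 7.2) studies critical points and a toy model of generator training, and leaves global convergence open.

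This paper analyzes the one-sample update of Lui et al. in the kernel regime. For $W_2^2$ we prove that the Jacobian cannot cancel the signal indefinitely, and training converges to the data (Theorem 3.1). To our knowledge, this is the first global convergence theorem for plain stochastic gradient training of a deep, infinitely wide generator under an exact transport loss. For $W_1$ we prove that the cancellation can last forever (Theorem 4.1).

## 2. Preliminaries and Definitions

The latent space $\Omega$ is the sphere $S^k$ or the flat torus $(S^1)^k$, with $k\ge1$ and uniform probability measure $\lambda$. The circle is both. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\lambda)$.

The training distribution is $\mathbb P_r=\sum_{i=1}^N w_i\delta_{a_i}$ on $\mathbb R^n$, normalized so that $|a_i|\le1$ and $|a_i-a_j|\le1$. A generator $G:\Omega\to\mathbb R^n$ has law $\mathbb Q_G=G_*\lambda$, and

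$$W_p^p(\mathbb P_r,\mathbb Q_G)=\min_{\pi\in\Pi(\lambda,\mathbb P_r)}\int|x-G(z)|^p\,d\pi(z,x).\tag{1}$$

We use couplings because a Monge map out of $\mathbb P_r$ need not exist.

A parameter step of size $\eta$ that pulls $G(z')$ in direction $r$ changes $G(z)$ by $\eta K(z,z')r$, where $K$ is the tangent kernel. This is exact for generators that are linear in their parameters. It also describes the infinite-width limit of neural networks (Jacot et al., 2018).

**Definition 2.1 (Primal training).** Fix a bounded $G_0$. At step $t$, choose any minimizer $\pi_t$ of (1) for $G_t$, measurably in the past. Draw $(z_t,x_t)\sim\pi_t$, put $r_t=x_t-G_t(z_t)$, and set

$$G_{t+1}=G_t+\eta_tK(\cdot,z_t)\,r_t\qquad\text{(a $W_2^2$ run)},$$

$$G_{t+1}=G_t+\eta_tK(\cdot,z_t)\,r_t/|r_t|\qquad\text{(a $W_1$ run)},$$

with $0/0=0$. Write $\mathbb Q_t=\mathbb Q_{G_t}$.

All results hold for every way of choosing the minimizers. We also write $K$ for the integral operator on $L^2(\lambda)$.

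**Assumption A.** $K$ is symmetric, Lipschitz, and invariant under rotations (translations on the torus). Its eigenvalues at frequency $\ell$ lie between two positive multiples of $(1+\ell)^{-2s}$, where $s\ge1$ and $2s>k$.

The tangent kernel of a fully connected ReLU network with at least three layers satisfies Assumption A on $S^k$, with $2s=k+1$. Its reproducing kernel Hilbert space is $H^{(k+1)/2}(S^k)$ (Bietti and Bach, 2021, Corollary 3; L. Chen and Xu, 2021). It is Lipschitz because it is a polynomial in the layerwise angles and their cosines, and each such angle is Lipschitz in the input angle.

**Assumption B.** $\eta_t=\gamma(t+2)^{-1/2}\log^{-\beta}(t+2)$, with $\gamma>0$ and $\frac12<\beta<\frac12+\frac1{4s}$.

This is the inverse square root schedule, slowed just enough that $\sum\eta_t^2<\infty$.

## 3. Mode Recovery under $W_2^2$

There are two obstacles to convergence. First, collapsed generators can be stationary. If $G$ equals the data mean everywhere, the independent coupling is optimal and the expected update is zero. Second, a rapidly oscillating generator can have a large loss and an arbitrarily small gradient, because $K$ damps high frequencies. Neither obstacle stops training.

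**Theorem 3.1.** *Let Assumptions A and B hold, and let $G_0$ be Lipschitz. Every $W_2^2$ run satisfies $W_2(\mathbb P_r,\mathbb Q_t)\to0$ almost surely. More precisely, for each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$W_2^2(\mathbb P_r,\mathbb Q_t)\le\varepsilon\qquad\text{for all }t\ge\exp\big(C(N/\varepsilon)^\nu\big).$$

*Here $\nu$ depends only on $s,\beta$. The constant $C$ depends only on $K,\gamma,\beta$ and on bounds for $\|G_0\|_\infty$ and $\operatorname{Lip}(G_0)$.*

There is no condition on the ambient dimension, the weights, or the separation of the points. A constant, fully collapsed $G_0$ is allowed.

To explain the mechanism, put $F(G)=W_2^2(\mathbb P_r,\mathbb Q_G)$. For an optimal $\pi$, let $\bar r(z)=\mathbb E_\pi[x\mid z]-G(z)$, and define

$$\mathcal D=\langle\bar r,K\bar r\rangle,\qquad J(v)=\int|x-G(z)-v(z)|^2d\pi-F(G+v)\ge0,$$

$$\mathcal J_\eta=\int J\big(\eta K(\cdot,z)(x-G(z))\big)\,d\pi(z,x).$$

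Thus $\mathcal D$ measures ordinary descent, and $\mathcal J_\eta$ is the expected gain from recomputing the coupling after a step. Expanding the square, with $F_t=F(G_t)$, gives

$$\mathbb E[F_{t+1}\mid\text{past}]\le(1+\|K\|_\infty^2\eta_t^2)F_t-2\eta_t\mathcal D-\mathcal J_{\eta_t}.\tag{2}$$

The last term is large in the cases where descent stalls. To state this, take a geodesic with uniform starting point, uniform direction, and length uniform in $[0,\rho]$. Let $z^0,\dots,z^M$ divide it into $M$ equal arcs, and put

$$\Delta(G)=M\max_{1\le m\le M}|G(z^m)-G(z^{m-1})|.$$

**Proposition 3.1 (Descent or rematching).** *Under Assumption A there is $c_0\in(0,1)$, depending only on $K$, with the following property. Let $0<\alpha\le1/N$, $0<\theta\le1$, $0<\rho\le c_0\alpha^{18}$ and $M\ge1$. If*

$$F(G)\ge\alpha,\qquad\mathcal D\le c_0\alpha\rho^{2s},\qquad\mathbb E\,\Delta(G)^2\le\alpha\theta^2/128,$$

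*then for every $\eta>0$,*

$$\mathcal J_\eta\ge\frac2M\Big(c_0\alpha^{20}\eta-\frac\theta M\Big).$$

A large loss with a small gradient forces nearby latent points to have different targets. If $G$ varies slowly between them, much of the mass is nearly tied between two targets, and sampling noise profitably breaks these ties. Optimizing over $M$ gives a gain of order $\eta^2/\theta$. For small $\theta$, this exceeds the $O(\eta^2)$ cost of the noise in (2).

That noise prevents convergence to unstable points is classical in finite dimensions (Pemantle, 1990). Weighing a vanishing gradient against a growing norm is in the spirit of Cerami (1978). Proposition 3.1 lets us combine these ideas without smoothness or compactness.

**Corollary 3.1.** *The almost sure convergence in Theorem 3.1 persists if $G_0$ is bounded and only its projection on the linear span of the data is Lipschitz. In particular, the mass that $\mathbb Q_t$ gives to any sufficiently small ball around $a_i$ tends to $w_i$.*

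## 4. Mode Collapse under $W_1$

Under $W_1$, a sample that has almost reached its target is still pulled with unit force. Many such samples can hold the generator in place against the few that are assigned to a missing mode.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $e=(1,0)$. On a torus, let $\zeta(z)\in S^1\subset\mathbb C$ be the first factor of $z$.

**Theorem 4.1.** *Let $\Omega$ be a torus and let Assumption A hold. There is $w_0>0$ with the following property. Let*

$$\mathbb P_r=(1-w)\delta_0+w\delta_e,\qquad0<w\le w_0,$$

*and let $\varepsilon\in(0,1)$. Suppose that $\sum\eta_t=\infty$ and that $\sum\eta_t^2$ is sufficiently small in terms of $K$ and $\varepsilon$. Then there is a continuous initialization*

$$G_0(z)=\Big(0,\ \sum_{j\ge0}b_j\,\zeta(z)^{\omega_j}\Big),\qquad b_j>0,\quad\sum_jb_j\le\varepsilon,\quad\omega_j\in\mathbb N,$$

*from which every $W_1$ run satisfies, with probability at least $1-\varepsilon$,*

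$$\sup_t\|G_t\|_\infty\le\varepsilon\qquad\text{and}\qquad\|G_t\|_\infty\to0.$$

*For every finite horizon $T$, a smooth partial sum of this series gives $\max_{t\le T}\|G_t\|_\infty\le\varepsilon$ with the same probability bound.*

On this event, no generated sample ever approaches $e$. The high frequencies of $G_0$ are trained so slowly that they act as noise. The samples assigned to $e$ are the extreme values of this noise, and they are spread too thinly over $\Omega$ to move the generator. Training removes the frequencies one at a time, and each time the assignment passes to the finer ones that remain.

This $G_0$ is orthogonal to the data, so Corollary 3.1 also applies to it. Combining the two results gives the separation.

**Corollary 4.1.** *Let $K$ be the tangent kernel of a deep ReLU network on the circle, or any kernel satisfying Assumption A on a torus. Let $\varepsilon>0$, and let Assumption B hold with $\gamma$ sufficiently small. There are a training set and a continuous initialization for which $W_2^2$ training converges to $\mathbb P_r$ almost surely, while $W_1$ training converges to $\delta_0\ne\mathbb P_r$ with probability at least $1-\varepsilon$.*

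## 5. Discussions and Future Work

These results confirm the distinction drawn by Lui et al., within limits. They concern a fixed kernel and exact couplings, so they do not cover feature learning or a discriminator trained alongside the generator. Theorem 3.1 concerns the training loss: its limit is the empirical distribution. Its time bound is exponential in a power of $N/\varepsilon$, and we do not know whether a polynomial bound holds or whether Assumption B can be relaxed.

Theorem 4.1 is a worst-case statement. Its initialization is constructed for the purpose and is only known to be continuous. Whether $W_1$ training can collapse permanently from a Lipschitz initialization, or from the usual random one, remains open.

# Supplementary Materials

## 6. Proofs

Positive constants $c,C$ may change from line to line.

### 6.1 Proposition 3.1 in the main paper

Write $F=F(G)$. Given the geodesic, draw labels $x^m\sim\pi(\cdot\mid z^m)$ independently, and put $r^m=x^m-G(z^m)$. Each pair $(z^m,x^m)$ has law $\pi$.

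**Step 1: labels disagree along the geodesic.** The operator $f\mapsto\mathbb E[f(z^M)\mid z^0=\cdot\,]$ is diagonal in the same basis as $K$. Its eigenvalues are at most $1$, and at most $1/2$ when $\ell\rho\ge C$. Indeed, on the torus the eigenvalue is the mean of $\sin(\rho\,\xi\cdot v)/(\rho\,\xi\cdot v)$ over unit vectors $v$, where $|\xi|=\ell$. On $S^k$ with $k\ge2$, it is the mean over $\vartheta\in[0,\rho]$ of a normalized Gegenbauer polynomial at $\cos\vartheta$. That polynomial is bounded by $\min\{1,C(\ell\vartheta)^{-(k-1)/2}\}$ (Szegő, 1975, Theorem 7.32.2).

At the remaining frequencies, the eigenvalues of $K$ are at least $c\rho^{2s}$. Hence, for small $c_0$,

$$\mathbb E[r^0\cdot r^M]\le\tfrac12\|\bar r\|^2+C\rho^{-2s}\mathcal D\le\tfrac58F.$$

Let $Y=r^0\cdot(x^0-x^M)$. Since $x^0-x^M=r^0-r^M+G(z^0)-G(z^M)$,

$$\mathbb EY\ge F-\tfrac58F-\sqrt{F\,\mathbb E\Delta^2}\ge F/4,\qquad\mathbb EY^2\le F.$$

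By Cauchy–Schwarz, $F/8\le\mathbb E[Y;Y\ge F/8]\le\sqrt{F\Pr(Y\ge F/8)}$. So $\Pr(Y\ge\alpha/8)\ge\alpha/64$. By Markov's inequality, the event $\{Y\ge\alpha/8,\ \Delta\le\theta\}$ has probability at least $\alpha/128$.

**Step 2: one pair of targets.** On this event, erase the loops of the walk $x^0,\dots,x^M$. Fewer than $N$ of its steps remain, and they still lead from $x^0$ to $x^M$. One of them therefore satisfies $r^0\cdot(x^{m-1}-x^m)\ge\alpha^2/8$.

There are at most $\alpha^{-2}$ ordered pairs of data points. So there are data points $a\ne a'$ and an event $A$, with $\Pr(A)\ge\alpha^3/128$, on which

$$\Delta\le\theta,\qquad r^0\cdot(a-a')\ge\alpha^2/8,\qquad(x^{m-1},x^m)=(a,a')\text{ for some }m.$$

On $A$, take the first such $m$, and put $z^-=z^{m-1}$ and $z^+=z^m$.

Optimal quadratic couplings are monotone. Hence there is a number $q$ such that, $\pi$-almost surely, $(a-a')\cdot G(z)\ge q$ when $x=a$ and $(a-a')\cdot G(z)\le q$ when $x=a'$. Since $|G(z^+)-G(z^-)|\le\theta/M$, we get

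$$|(a-a')\cdot G(z^\pm)-q|\le\theta/M\qquad\text{on }A.\tag{3}$$

**Step 3: the noise distinguishes two halves of $A$.** Let $\psi$ be the first Euclidean coordinate on $\Omega$. It is an eigenfunction of $K$, and $\lambda\{|\psi-u|\le v\}\le C\sqrt v$ for all $u\in\mathbb R$ and $v>0$.

Let $u$ be a median of $\psi(z^0)$ on $A$. Split $A$ into the equally likely events $A_1$, where $\psi(z^0)>u$, and $A_2$, where $\psi(z^0)\le u$. Put $f(z)=\mathbb E[1_{A_1}-1_{A_2}\mid z^0=z]$ and $h=Kf$. Then

$$\langle f,\psi\rangle=\mathbb E[|\psi(z^0)-u|;A]\ge c\Pr(A)^3\ge c\alpha^9.$$

Since $K$ is positive,

$$\mathbb E[|h(z^0)|;A]\ge\langle f,Kf\rangle\ge c\langle f,\psi\rangle^2\ge c\alpha^{18}.\tag{4}$$

**Step 4: exchanging targets.** Define

$$\pi'=\pi+\frac1M\mathbb E\Big[\big(\delta_{(z^-,a')}-\delta_{(z^-,a)}\big)1_{A_1}+\big(\delta_{(z^+,a)}-\delta_{(z^+,a')}\big)1_{A_2}\Big].$$

Summing over the $M$ possible indices shows that $\mathbb E[\delta_{(z^-,a)}1_A]\le M\pi|_{\{x=a\}}$, and likewise for $(z^+,a')$. So $\pi'\ge0$. Its marginals are those of $\pi$, because $\Pr(A_1)=\Pr(A_2)$.

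For any generator $\tilde G$, the cost of $\pi'$ minus the cost of $\pi$ is

$$\frac2M(a-a')\cdot\mathbb E\big[\tilde G(z^-)1_{A_1}-\tilde G(z^+)1_{A_2}\big].$$

Take $\tilde G=G+\eta K(\cdot,z)r$, for fixed $z$ and $r$. By (3), $G$ contributes at most $2\theta/M^2$. Since $K$ is Lipschitz and $z^\pm$ lie within $\rho$ of $z^0$, the perturbation contributes

$$\frac{2\eta}M\big((a-a')\cdot r\big)\big(h(z)+O(\rho)\big).$$

Exchanging the roles of $A_1$ and $A_2$ reverses the sign of $h$. Taking the better choice, and using $J\ge0$, gives

$$J\big(\eta K(\cdot,z)r\big)\ge\frac{2\eta}M|(a-a')\cdot r|\,\big(|h(z)|-C\rho\big)_+-\frac{2\theta}{M^2}.$$

Average over $(z,r)$ distributed as $(z^0,r^0)$, and restrict the first term to $A$. By (4),

$$\mathcal J_\eta\ge\frac{2\eta}M\cdot\frac{\alpha^2}8\big(c\alpha^{18}-C\rho\big)-\frac{2\theta}{M^2}.$$

This is the claim when $c_0$ is small. ∎

### 6.2 Theorem 3.1 and Corollary 3.1 in the main paper

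Write $\mathcal D_t,\mathcal J_t,\bar r_t$ for the quantities at step $t$. By (2), $F_t\prod_{j\ge t}(1+\|K\|_\infty^2\eta_j^2)$ is a nonnegative supermartingale, and

$$\sup_t\mathbb EF_t\le C,\qquad\sum_t\mathbb E[2\eta_t\mathcal D_t+\mathcal J_t]\le C.\tag{5}$$

**Lemma 6.1.** *Put $\tau=\sqrt t\,(\log t)^{-\beta}$ and $\omega=\tau^{1/(2s)}$. If $t\ge C$, $\rho\le1/\omega$ and $M\le t$, then $\mathbb E\,\Delta(G_t)^2\le C\rho^2\omega^2$. The expectation is over the run and an independent geodesic.*

*Proof.* Write $G_t=U+V$, where

$$U=K\sum_{j<t}\eta_j\bar r_j,\qquad V=G_0+\sum_{j<t}\eta_j\xi_j,\qquad\xi_j=K(\cdot,z_j)r_j-K\bar r_j.$$

The $\xi_j$ are martingale differences, with sup norm and Lipschitz constant at most $C(|r_j|+\sqrt{F_j})$. For $2\le p<\infty$, martingale differences in Hilbert-valued $L^p$ satisfy $\mathbb E\|\sum d_j\|_p^2\le C_p\sum\mathbb E\|d_j\|_p^2$ (Pisier, 1975). Taking $p=8s$ and using (5), we get $\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_p^2\le C$.

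Every point of the geodesic is uniform. Bounding the maximum by an $\ell^p$ sum, and applying Jensen's inequality on each arc, gives $\mathbb E_{\rm geo}\Delta(V)^p\le M\rho^p\|\nabla V\|_p^p$. Since $M^{1/p}\le\omega$, this proves the bound for $V$.

Next, $\|G_t\|\le1+\sqrt{F_t}$ gives $\mathbb E\|U\|^2\le C$. Assumption A and $\sum_{j<t}\eta_j\le C\tau$ give $\mathbb E\|U\|_{H^{2s}}^2\le C\omega^{4s}$. As $2s\ge2$, interpolation yields $\mathbb E\|U\|_{H^i}^2\le C\omega^{2i}$ for $i=1,2$. Along the geodesic, apply

$$\sup_{[0,\rho]}|u'|^2\le\frac2\rho\int_0^\rho|u'|^2+2\rho\int_0^\rho|u''|^2.$$

This gives $\mathbb E\Delta(U)^2\le C\rho^2(\omega^2+\rho^2\omega^4)\le C\rho^2\omega^2$. ∎

*Proof of Theorem 3.1.* By Assumption B, we can fix $b$ with $2\beta-1<b<1/(2s)$. Put

$$\chi=\min\{1-2sb,\ 1+b-2\beta\}\in(0,b).$$

Let $\alpha\le1/N$, and take $T$ with $(\log T)^\chi\ge C_1\alpha^{-42}$, where $C_1$ is large. For $\sqrt T\le t\le T$, write $L=\log t$ and set

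$$\rho=\frac{L^{-b}}\omega,\qquad\theta=\frac{L^{-b}}\alpha,\qquad M=\Big\lceil\frac{2\theta}{c_0\alpha^{20}\eta_t}\Big\rceil.$$

Since $\chi<b$, we have $\theta\le1$. Since $1/\alpha$ is at most a fixed power of $L$, we also have $\rho\le c_0\alpha^{18}$ and $2\le M\le t$.

By Lemma 6.1 and Markov's inequality, $G_t$ violates the last hypothesis of Proposition 3.1 with probability at most $C\alpha$. Suppose it satisfies that hypothesis and $F_t\ge\alpha$. If $\mathcal D_t>c_0\alpha\rho^{2s}$, then

$$\eta_t\mathcal D_t\ge c\alpha L^{-2sb}/t.$$

Otherwise the proposition gives

$$\mathcal J_t\ge c\alpha^{40}\eta_t^2/\theta\ge c\alpha^{41}L^{b-2\beta}/t.$$

Combining the two cases,

$$\mathbb E[2\eta_t\mathcal D_t+\mathcal J_t]\ge\frac{c\alpha^{41}L^{\chi-1}}t\big(\Pr(F_t\ge\alpha)-C\alpha\big).$$

Over $[\sqrt T,T]$, the coefficients on the right sum to at least $c\alpha^{41}(\log T)^\chi\ge c/\alpha$. By (5), some deterministic $t\le T$ therefore has $\Pr(F_t\ge\alpha)\le C\alpha$.

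Apply the supermartingale maximal inequality from that time, on the event $\{F_t<\alpha\}$. It gives

$$\Pr\Big(\sup_{t'\ge T}F_{t'}>\varepsilon\Big)\le C\alpha+C\alpha/\varepsilon.$$

Taking $\alpha=c\varepsilon^2/N$ proves the quantitative claim with $\nu=84/\chi$. Letting $\varepsilon\to0$ gives almost sure convergence. ∎

*Proof of Corollary 3.1.* Split $G_t=G_t^\parallel+G_t^\perp$ along the span of the data. The cost of every coupling is its cost for $G_t^\parallel$ plus $\|G_t^\perp\|^2$. So $G_t^\parallel$ is itself a $W_2^2$ run, and Theorem 3.1 applies to it.

The other part obeys $G_{t+1}^\perp=(I-\eta_tK)G_t^\perp+\eta_t\xi_t^\perp$, where $\xi_t^\perp$ is a martingale difference with conditional second moment at most $C\|G_t^\perp\|^2$. As in (2), $\|G_t^\perp\|^2$ is bounded in mean and converges almost surely. For large $T$, the products $\prod_{j=T}^t(I-\eta_jK)$ are contractions and tend strongly to zero. Hence

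$$\limsup_t\mathbb E\|G_t^\perp\|^2\le C\sum_{j\ge T}\eta_j^2.$$

Letting $T\to\infty$ shows that the almost sure limit is zero. ∎

### 6.3 Theorem 4.1 in the main paper

We first replace the untrained frequencies by independent noise, as in two-scale homogenization (Allaire, 1992). We then turn this noise back into frequencies, one at a time.

For $\kappa<1$ close to $1$, and independent uniform $\zeta_i\in S^1$, let

$$X=\Big(0,\ \sqrt{1-\kappa^2}\sum_{i\ge0}\kappa^i\zeta_i\Big),\qquad R=\operatorname{ess\,sup}|X|=\sqrt{\frac{1+\kappa}{1-\kappa}}.$$

Then $\mathbb E|X|^2=1$. Put $w_0=\Pr(|X|>R/2)$, so that $0<w_0\le4/R^2$.

Uniformly in $\kappa$ near $1$, the planar density of $X$ satisfies

$$\varrho(x)\le C/(1+|x|^2).\tag{6}$$

To see this, split the sum into even and odd terms. Each part has $m=\lfloor1/(1-\kappa)\rfloor$ terms of squared amplitude at least $c/m$. The Bessel bound $|J_0(u)|\le(1+cu^2)^{-1/4}$ then bounds its characteristic function by $(1+c|\xi|^2/m)^{-m/4}$. This has bounded integral for $m\ge8$, so both parts have density at most $C$. If they sum to $x$, one has modulus at least $|x|/2$. Chebyshev's inequality now gives (6).

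Define the *noisy model* as follows. The data law is $(1-w)\delta_0+w\delta_{\Lambda e}$, with $\Lambda\ge10R$ and $w\le w_0$. A function $D:\Omega\to\mathbb R^3$ generates samples $y=D(z)+X$, with $X$ independent of $z$. Its $W_1$ loss is $\Phi(D)$. A step draws $(z,y,x)$ from an optimal coupling and adds $\eta_tK(\cdot,z)(x-y)/|x-y|$ to $D$. The mean step is $-\eta_tKg_D$, where

$$g_D(z)=\mathbb E\big[(y-x)/|y-x|\ \big|\ z\big].$$

**Lemma 6.2 (Noise makes the collapsed state stable).** *Let $\kappa$ be close enough to $1$. If $\|D\|_\infty,\|D'\|_\infty\le1$, then the optimal coupling for $D$ is unique, $g_D(z)$ depends on $z$ only through $D(z)$, and*

$$c\|D'-D\|^2\le\Phi(D')-\Phi(D)-\langle g_D,D'-D\rangle\le C\|D'-D\|^2\tag{7}$$

*with absolute constants. Moreover $|g_0|\le2w$.*

*Proof.* Put $S(y)=|y|-|y-\Lambda e|+\Lambda$, so that $0\le S(y)\le2|y|$. Sending an event $A$ of probability $w$ to $\Lambda e$ costs $\mathbb E|y|+w\Lambda-\mathbb E[S;A]$.

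Fix $|d|\le1$, and write $y=d+X=(d_1,y_\perp)$ and $r=|y_\perp|$. Then

$$\partial_rS=\frac r{|y|}-\frac r{|y-\Lambda e|}.$$

This is positive for $r>0$, and at least $1/2$ for $1\le r\le R+1$. So $S$ has no atoms, and the unique optimal event is $A=\{S>q\}$ for an upper $w$-quantile $q$. Since $|X|>R/2$ implies $S>R/4-1$, we may take $q\ge R/5$. It follows that $g_D(z)=\nabla(\varphi-h)(D(z))$, where

$$\varphi(d)=\mathbb E|d+X|,\qquad h(d)=\mathbb E\big(S(d+X)-q\big)_+.$$

The second derivative of $\varphi$ in a unit direction $v$ is $\mathbb E[\operatorname{dist}(y,\mathbb Rv)^2/|y|^3]$. By (6), it is at most $\mathbb E[1/r]\le C$. By (6) and Chebyshev's inequality, $|y|\le3$ and $\operatorname{dist}(y,\mathbb Rv)\ge c$ hold together with probability at least $1/2$. So the second derivative is also bounded below by a positive absolute constant.

Where $S\ge q-4$, we have $r\ge cR$. There $|\nabla^2S|\le C/R$, and by (6) the density of $S$ is at most $C/R$. Since $|\nabla S|\le2$, the gradient $\nabla h=\mathbb E[\nabla S;S>q]$ satisfies

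$$|\nabla h(d)-\nabla h(d')|\le\frac CR|d-d'|+2\Pr\big(|S-q|\le2|d-d'|\big)\le\frac CR|d-d'|.$$

For large $R$, the function $\varphi-h$ is therefore uniformly strongly convex on the unit ball.

For every assignment, $\mathbb E[S;A]\le wq+\mathbb E(S-q)_+$. Hence

$$\Phi(D')\ge\int(\varphi-h)(D')\,d\lambda+w(\Lambda-q),$$

with equality at $D'=D$. This gives the lower bound in (7). For the upper bound, keep the event $A$ that is optimal for $D$, and use the bounds on $\nabla^2\varphi$ and $\nabla^2S$. Finally, $\nabla\varphi(0)=0$ by symmetry, so $|g_0|\le2w$. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, taken componentwise. Thus $\langle Kg,f\rangle_{\mathcal H}=\langle g,f\rangle$ and $\|f\|_\infty\le C\|f\|_{\mathcal H}$.

**Lemma 6.3 (Removing one frequency).** *There are $\delta_0,C>0$, depending only on $K$, such that the following holds for $\kappa$ close enough to $1$. Start the noisy model at time $T$ from*

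$$D_T=(0,b\zeta^\omega)+V,\qquad0\le b\le\delta_0,\quad\|V\|_{\mathcal H}\le\delta_0,\quad\omega\in\mathbb N.$$

*Suppose $\sum\eta_t=\infty$, and put $\Sigma_T=\sum_{t\ge T}\eta_t^2$. With probability at least $1-C\Sigma_T$,*

$$\|D_t\|_\infty<1\text{ for all }t\ge T,\qquad\limsup_t\|D_t\|_{\mathcal H}<\delta_0/2.$$

*Proof.* We may assume that $\Sigma_T$, and hence every step size, is small.

Let $d$ minimize $\Phi$ among constants in the unit ball. By Lemma 6.2, $|d|\le Cw\le C/R^2$. So $d$ is interior, and the constant function $g_d$ vanishes. Once $\delta_0$ is fixed, we take $\kappa$ so close to $1$ that $\|d\|_{\mathcal H}<\delta_0/2$.

For $\|D\|_\infty\le3/4$ and $Y=D-d$, inequality (7) gives

$$c\|Y\|^2\le\Phi(D)-\Phi(d)\le C\|Y\|^2,\qquad\langle g_D,Y\rangle\ge c\|Y\|^2,\qquad\|g_D\|\le C\|Y\|.$$

The last bound follows from $\Phi(d)\le\Phi(D-c'g_D)$ for a small constant $c'$.

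**Step 1: mean trajectories.** Consider the deterministic recursion $D_{t+1}=D_t-\eta_tKg_{D_t}$ in $\mathcal H$. As long as $\|D_t\|_\infty\le3/4$, the loss does not increase. Hence, for $t'\ge t$,

$$\|Y_{t'}\|\le C\|Y_t\|,\qquad\|Y_{t+1}\|_{\mathcal H}^2\le\|Y_t\|_{\mathcal H}^2-c\eta_t\|Y_t\|^2.\tag{8}$$

If the trajectory stays in this ball forever, then $\sum\eta_t\|Y_t\|^2<\infty$, so $\|Y_t\|\to0$. Convergence also holds in $\mathcal H$, by a variant of an argument of Bruck (1975):

$$\|Y_t-Y_{t'}\|_{\mathcal H}^2=\|Y_t\|_{\mathcal H}^2-\|Y_{t'}\|_{\mathcal H}^2-2\sum_{j=t}^{t'-1}\eta_j\langle g_{D_j},Y_{t'}\rangle.$$

The two norms on the right have the same limit, and the sum is at most $C\sum_{j\ge t}\eta_j\|Y_j\|^2$ in modulus. So the sequence is Cauchy, and $D_t\to d$ in $\mathcal H$.

**Step 2: a periodic trajectory.** Let $D_t^*$ be the mean trajectory started from $d+(0,b\zeta^\omega)$. It remains a function of $\zeta^\omega$, since both $K$ and $D\mapsto g_D$ preserve that property. Its nonconstant Fourier modes are therefore multiples of $\omega$ in the first coordinate. Cauchy–Schwarz on these modes, followed by (8), gives

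$$\|Y_t^*\|_\infty\le\|Y_t^*\|+C\omega^{-s}\|Y_t^*\|_{\mathcal H}\le Cb.$$

Here we used $\|Y_T^*\|_{\mathcal H}\le Cb\omega^s$, so the bound does not depend on $\omega$. For small $\delta_0$, induction shows that $\|D_t^*\|_\infty\le1/4$ for all $t\ge T$.

**Step 3: comparison.** Let $D'_t$ be any mean trajectory that stays in the ball of radius $3/4$. Suppose a stochastic trajectory starts at time $T$ within $\mathcal H$-distance $\delta\le4\delta_0$ of it. Put $Z_t=\|D_t-D'_t\|_{\mathcal H}^2$.

While $Z_t\le4\delta^2$, both functions lie in the unit ball, where $D\mapsto g_D$ is monotone by (7). Thus

$$Z_{t+1}\le Z_t+2\eta_t\langle D_t-D'_t,\xi_t\rangle_{\mathcal H}+C\eta_t^2,$$

where the $\xi_t$ are martingale differences bounded in $\mathcal H$. The stopped martingale on the right has variance at most $C\delta^2\Sigma_T$. Doob's inequality gives

$$\Pr\Big(\sup_{t\ge T}Z_t>4\delta^2\Big)\le C\Sigma_T/\delta^2.\tag{9}$$

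For two mean trajectories, the same computation gives $Z_t\le Z_T+C\Sigma_T$.

Apply (9) with $D'=D^*$ and $\delta=2\delta_0$. This proves the sup norm claim with the stated probability.

For the limit, restart a mean trajectory from $D_{T'}$ at a later time $T'$, on the event that the comparison has held until then. It stays within $8\delta_0$ of $D^*$ in $\mathcal H$, so it converges to $d$ by Step 1. Apply (9) to it with an arbitrarily small $\delta$, and let $T'\to\infty$. On the event already obtained, this shows that $D_t\to d$ in $\mathcal H$ almost surely. ∎

*Proof of Theorem 4.1.* Fix $\kappa\ge1/2$ as in Lemmas 6.2 and 6.3, with $\sqrt{1-\kappa^2}/\kappa\le\delta_0$. Put

$$\sigma=\frac\varepsilon{10R},\qquad\sigma_j=\sigma\kappa^j,\qquad u_j=\big(0,\sqrt{1-\kappa^2}\,\sigma_j\zeta^{\omega_j}\big),\qquad G_0=\sum_ju_j.$$

The frequencies $\omega_j$ will be chosen inductively.

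**Step 1: intermediate models.** Let $\mathcal M$ be the set of laws of pairs $(z,y_0)$ with $z\sim\lambda$ and $|y_0|\le\sigma R$. Equip it with a metric for weak convergence. For $m\in\mathcal M$, an *$m$-run* starts from $H_0=0$, generates samples $y_0+H_t(z)$, and updates $H_t$ by the $W_1$ rule.

Let $m_j$ be the law of $(z,\sum_{i<j}u_i(z)+\sigma_jX)$, and let $m_\infty$ be the law of $(z,G_0(z))$. A $W_1$ run from $G_0$ is an $m_\infty$-run with $G_t=G_0+H_t$. For every choice of frequencies, $m_j\to m_\infty$.

As $\omega\to\infty$, the variable $\zeta(z)^\omega$ becomes independent of $z$. The self-similarity of $X$ therefore gives

$$m_{j+1}\to m_j\qquad\text{as }\omega_j\to\infty.\tag{10}$$

Define $D_t^j=(H_t+\sum_{i<j}u_i)/\sigma_j$. In an $m_j$-run, $D^j_t$ follows the noisy model with $\Lambda=1/\sigma_j$ and step sizes $\eta_t/\sigma_j$.

For times $0=T_{-1}<T_0<T_1<\cdots$, let $\mathcal E_j$ be the event that, for every $0\le i\le j$,

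$$\|D_t^i\|_\infty<1\quad(T_{i-1}\le t\le T_i),\qquad\|D^i_{T_i}\|_{\mathcal H}<\delta_0/2.$$

**Step 2: continuity.** We claim that the infimum of $\Pr(\mathcal E_j)$ over all $m$-runs is lower semicontinuous at $m=m_j$.

The event requires each of finitely many $H_t$ to lie in an open subset of $\mathcal H$. For $H$ in any of these sets, the first coordinate of $H$ has modulus below $1/2$. Under $m_j$, the component $y_\perp$ has a density given $z$. As in Lemma 6.2, the optimal coupling is then unique, and $y\ne x$ almost surely.

Now let $m\to m_j$ and $H'\to H$. By stability of optimal couplings (Villani, 2009, Theorem 5.20), any corresponding optimal couplings converge weakly to this unique one. The laws of the next iterate therefore converge weakly in $\mathcal H$. Backward induction over the finitely many steps, using Skorokhod's representation and Fatou's lemma, proves the claim.

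**Step 3: choosing the frequencies.** We construct times $T_j$ and closed balls $B_j\subset\mathcal M$ centered at $m_j$, with $B_{j+1}\subset\operatorname{int}B_j$, such that

$$\Pr(\mathcal E_j)>1-\varepsilon+2^{-j-1}\varepsilon\ \text{ for every $m$-run with }m\in B_j,\qquad\frac{C\Sigma_{T_j}}{\sigma_{j+1}^2}<2^{-j-2}\varepsilon.\tag{11}$$

Here $C$ is the constant of Lemma 6.3.

For $j=0$, apply that lemma to $D_0^0=0$. Our smallness condition on the step sizes is $C\Sigma_0/\sigma^2<\varepsilon/2$. Take $T_0$ large, and then obtain $B_0$ from Step 2.

Given stage $j$, use (10) to choose $\omega_j$ with $m_{j+1}\in\operatorname{int}B_j$. On $\mathcal E_j$,

$$D^{j+1}_{T_j}=\frac{u_j}{\sigma_{j+1}}+\frac{D^j_{T_j}}\kappa$$

satisfies the hypotheses of Lemma 6.3. Apply the lemma to the $m_{j+1}$-run from time $T_j$. For all sufficiently large $T_{j+1}$, we get $\Pr(\mathcal E_{j+1})>1-\varepsilon+2^{-j-2}\varepsilon$, together with the second condition in (11). Step 2 supplies $B_{j+1}$.

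**Step 4: conclusion.** The law $m_\infty$ lies in every $B_j$. So in every $W_1$ run from $G_0$, all the events $\mathcal E_j$ hold with probability at least $1-\varepsilon$. In that case, for $T_{j-1}\le t\le T_j$,

$$\|G_t\|_\infty=\Big\|\sigma_jD_t^j+\sum_{i\ge j}u_i\Big\|_\infty\le(1+R)\sigma_j\le\varepsilon\kappa^j.$$

This proves the uniform bound and the collapse.

Finally, given a horizon $T$, choose $j$ with $T_j\ge T$. Since $m_\infty\in\operatorname{int}B_j$, the law associated with any sufficiently long partial sum of $G_0$ also lies in $B_j$. The same estimate then holds up to time $T_j$. ∎
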